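# The Best Batch in a Spherical Random Pool: Its Exact Fisher Ratio and a Barrier for Stable Greedy Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch mode active learning, as formulated by Hoi, Jin, Zhu and Lyu (2006), chooses $k$ of $n$ unlabeled examples to minimize a ratio of Fisher information matrices. We ask how small this ratio can be made, and hence how much joint selection gains over taking the $k$ most uncertain examples. We answer this for logistic regression on pools drawn uniformly from the unit sphere of $\mathbb R^d$, with margins of order one and light smoothing, as $k/d\to\kappa>1$, $n/d\to\infty$ and $(\log n)/d\to c$. The optimal ratio, divided by $d$, has an explicit limit. The top-$k$ rule attains it exactly when $c=0$. For $c>0$, every selection rule that is stable under deleting a few examples misses it by a constant factor. This includes the greedy algorithm of Hoi et al. when its scores receive a random perturbation of exponentially small relative size. The main tool is a covering theorem that applies to any bounded family of information matrices in a Gaussian pool.

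## 1. Introduction

When labels are requested in batches, the simplest policy is to request those of the $k$ most uncertain examples. The usual objection is that these examples may be redundant. Hoi et al. (2006) addressed it by scoring a whole batch with the Fisher ratio $\operatorname{tr}(I_q^{-1}I_p)$. They replaced a harmonic mean of eigenvalues by an arithmetic mean, obtained a submodular function, and maximized it greedily.

This leaves open how much there is to gain. An approximation guarantee compares an algorithm with the optimal batch, but it does not say how good that batch is, or how it improves as the pool grows.

In this paper, we compute the optimum for a uniformly random pool of unit vectors, in a high-dimensional limit with $k/d\to\kappa>1$. Under the assumptions listed in Section 3, the optimal ratio is proportional to an explicit function $\psi(\kappa,c)$, where $n=e^{cd+o(d)}$. As $c$ grows from $0$ to $\infty$, this function decreases from the top-$k$ value $\kappa/(\kappa-1)$ to $1$. We also show that for $c>0$ a stable greedy rule cannot reach the optimum. After it has chosen a small fraction of the batch, no completion from the pool is close to optimal.

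Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 evaluates the formula, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Related Work

The Fisher ratio entered active classification through Zhang and Oles (2000). Chaudhuri et al. (2015) and Sourati et al. (2017) related it to the error of maximum likelihood estimation, and Ash et al. (2021) applied it to neural networks. Minimizing it is an A-optimal design problem. Worst-case guarantees are known for rounding (Nikolov et al., 2019) and for greedy selection (Chamon & Ribeiro, 2017; Mussmann, 2026).

In our normalization, the convex relaxation gives the lower bound $1$ on the optimum, and volume sampling (Avron & Boutsidis, 2013) gives the upper bound $\kappa/(\kappa-1)$. These are the best previous bounds we know for this model. We determine the value between them for every $c$.

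Selection from random pools has been studied in fixed dimension (Wang et al., 2019), and in high dimension for rules that decide on each example separately (Kolossov et al., 2023). For arbitrary subsets, union bounds control the extreme eigenvalues (Bah & Tanner, 2010; Liu et al., 2026). Such bounds exclude subsets. Our main task is the converse, showing that the batches allowed by the union bound exist.

Our proofs borrow several ideas. The large deviations of Wishart spectra are due to Hiai and Petz (2000), and the optimal spectrum is a free generalized inverse Gaussian law (Féral, 2006). The second moment calculation follows the mutual covering lemma of information theory (El Gamal & van der Meulen, 1981). The new step is to control all $2^k$ overlaps by rotation invariance. Gaps between greedy and optimal solutions, and stability as an obstruction, are familiar from other random optimization problems (Gamarnik & Li, 2018; Gamarnik, 2021).

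## 3. A Random Pool Framework for Batch Mode Active Learning

Let $D=\{x_1,\dots,x_n\}$ be a pool of unit vectors and $\hat\alpha$ the current classifier. Put $\pi(x)=1/(1+e^{\hat\alpha^\top x})$ and $w(x)=\pi(x)(1-\pi(x))$. A *batch* is a subset $S$ of size $k$. Following Hoi et al. (2006), define

$$I_p=\delta I+\frac1n\sum_{x\in D}w(x)xx^\top,\qquad I_q(S)=\delta I+\frac1k\sum_{x\in S}w(x)xx^\top,$$

and $R(S)=\operatorname{tr}(I_q(S)^{-1}I_p)$. Let $S_{\rm top}$ consist of the $k$ examples with the largest $w(x)$.

**Assumptions.** As $d\to\infty$:

- The $x_i$ are independent and uniform on the unit sphere. The vector $\hat\alpha$ is deterministic, and $\|\hat\alpha\|/\sqrt d\to r\in(0,\infty)$.
- $k/d\to\kappa\in(1,\infty)$, $n/d\to\infty$ and $(\log n)/d\to c\in[0,\infty)$.
- $d\delta\to0$ and $d^2\delta\to\infty$.

The last condition makes the smoothing negligible next to a typical eigenvalue, yet keeps the single direction $\hat\alpha$ from dominating $R$. The mean uncertainty of the pool tends to

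$$\bar w=\mathbb E\big[(1+e^{rZ})^{-1}(1+e^{-rZ})^{-1}\big],\qquad Z\sim N(0,1).$$

We write "whp" for "with probability tending to one", and $\|\cdot\|$ for the operator norm of a matrix.

We first separate uncertainty from geometry. Take $\hat\alpha$ along the first axis, put $m=d-1$, and write $x_i=(\xi_i,\sqrt{1-\xi_i^2}\,u_i)$. The $u_i$ are independent uniform unit vectors in $\mathbb R^m$, and they are independent of the $\xi_i$. Set

$$M_S=\frac mk\sum_{i\in S}u_iu_i^\top,\qquad \eta=4m\delta\to0 .$$

**Lemma 1.** *Whp, every batch satisfies*

$$R(S)\ge(4\bar w-o(1))\operatorname{tr}(M_S+\eta I)^{-1}.\tag{1}$$

*If $n'=o(n)$, then whp every batch among the $n'$ most uncertain examples satisfies*

$$R(S)\le(4\bar w+o(1))\operatorname{tr}M_S^{-1}+o(d).\tag{2}$$

**Proof.** Let $\tilde I_p$ and $\tilde I_q$ be the lower right $m\times m$ blocks. Block inversion gives $I_q^{-1}=(0\oplus\tilde I_q^{-1})+yy^\top/(y^\top I_qy)$ for some $y\ne0$. Hence

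$$0\le R(S)-\operatorname{tr}(\tilde I_q^{-1}\tilde I_p)\le\|I_p\|/\delta .$$

Since $n/d\to\infty$, covariance concentration for subgaussian vectors (Vershynin, 2012, Remark 5.40) gives $\|I_p\|=O(1/d)$ and $\|m\tilde I_p-\bar wI\|=o(1)$ whp. In particular $\|I_p\|/\delta=o(d)$.

In $\tilde I_q$, the vector $u_i$ has weight $w(x_i)(1-\xi_i^2)\le1/4$, which gives (1). On the $n'$ most uncertain examples these weights tend uniformly to $1/4$ in probability, which gives (2). ∎

## 4. Optimal Batches and Greedy Algorithms

For $0<z\le1/\kappa$, define

$$s(z)=\frac{(2-z)^2-\kappa^2z^4}{4(1-z)^2},$$

$$C(z)=\frac12\log\frac{2-z+\kappa z^2}{2}-\frac{\log(\kappa z)}{4\kappa}+\frac{(\kappa-1)^2}{4\kappa}\log\frac{\kappa(1-z)}{\kappa-1}-\frac{(1-\kappa z)(2\kappa-1-\kappa z)}{8\kappa}.$$

As $z$ decreases from $1/\kappa$ to $0$, $C$ increases strictly from $0$ to $\infty$, and $s$ decreases strictly from $\kappa/(\kappa-1)$ to $1$ (Appendix A). Let $\psi(\kappa,c)=s(z)$, where $z$ solves $C(z)=c$.

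**Theorem 1.** *Under the assumptions of Section 3, in probability,*

$$\frac1d\min_{|S|=k}R(S)\to4\bar w\,\psi(\kappa,c),\qquad \frac1dR(S_{\rm top})\to4\bar w\,\frac{\kappa}{\kappa-1}.$$

**Remark.** The formula has three consequences.

- The two sources of improvement factor. Uncertainty contributes $4\bar w$, and diversity contributes $\psi$, which does not depend on the classifier.
- Diversity gives a constant-factor gain exactly when $c>0$. For small $c$,
$$\psi=\frac{\kappa}{\kappa-1}\Big(1-\frac{2\sqrt{(2\kappa-1)c}}{\kappa-1}+O(c)\Big),$$
and for large $c$ we have $\psi-1=\Theta(e^{-4\kappa c})$.
- Since $\operatorname{tr}M_S=m$, the quantity $\operatorname{tr}M_S^{-1}/m$ is the ratio of the arithmetic to the harmonic mean of the eigenvalues. Thus $\psi$ is also the smallest limiting ratio of these two means that any batch achieves.

We next consider algorithms. A *rule* returns an ordered batch from any subpool of size at least $k$. It may use randomness independent of the pool, which is held fixed across subpools. Call it *stable* if whp, for every $t\le k$, deleting any $k$ or fewer examples outside its first $t$ picks leaves those picks unchanged.

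A greedy rule is stable if its score depends only on the candidate, the earlier picks, and data independent of the pool, with ties broken by index. This covers greedy minimization of the Fisher ratio, or of its surrogate, when pool averages are replaced by population or held-out averages.

The algorithm of Hoi et al. uses the pool itself. It picks the largest marginal gain of

$$f(S)=\text{const}-\sum_{x\notin S}\frac{w(x)}{\delta+\sum_{x'\in S}w(x')(x^\top x')^2}.$$

It is stable if independent Gumbel noise of scale $d^5$ is added to each gain at each step. Indeed, deleting $k$ examples lowers each gain by at most $k/(4\delta)=o(d^3)$. The winner of a step leads by at least $v$ with probability at least $e^{-v/d^5}$, and a union bound over the $k$ steps gives stability.

For $c>0$ this perturbation is exponentially small in relative terms. Whp all noise terms are below $d^7$ in absolute value. The gain of $y$ is at least $k^{-2}w(y)\sum_{x\notin S}w(x)(x^\top y)^2$, so the largest gain is $\Omega(n/d^3)$.

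**Theorem 2.** *Under the assumptions of Section 3 with $c>0$, there are $\varepsilon,\zeta>0$, depending only on $\kappa$ and $c$, with the following property. For any stable rule, whp every batch $S$ containing its first $\lfloor\varepsilon k\rfloor$ picks satisfies*

$$R(S)\ge4\bar w\,(\psi(\kappa,c)+\zeta)\,d .$$

The optimal batches therefore have to be found by a different argument. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times k}$.

**Theorem 3.** *There is an absolute constant $K$ for which the following holds. Let $k\ge\max(m,3)$, $\beta\ge1$ and $0<\rho<1$. Let $\mathcal A\subset\mathbb R^{m\times k}$ be a Borel set, invariant under right multiplication by $O(k)$, with $\|Y\|\le\beta\sqrt k$ on $\mathcal A$ and $\gamma(\mathcal A)\ge e^{-k\theta}$. Let $\nu$ be the law of*

$$X=\sqrt{1-\rho}\,Y+\sqrt\rho\,G,$$

*where $Y\sim\gamma(\cdot\mid\mathcal A)$ and $G\sim\gamma$ are independent. Suppose that*

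$$\log n\ge\theta+K\beta^2\rho^{-1}\sqrt{k\log k}.$$

*Then for every Borel set $\mathcal B$, with probability at least $\nu(\mathcal B)^2-K/k$, a pool of $n$ independent $N(0,I_m)$ vectors contains $k$ distinct vectors that form the columns of a matrix in $\mathcal B$.*

Any condition on the information matrix $YY^\top$ defines an invariant set. The union bound excludes $\mathcal A$ when $n^k\gamma(\mathcal A)\to0$. Theorem 3 shows that slightly above this threshold, whp some batch lies within $(\beta\rho+3\sqrt\rho)\sqrt k$ of $\mathcal A$ in operator norm.

## 5. Numerical Result

Table 1 evaluates Theorem 1 for $k=2d$. The entries are limits computed from the formula, and we have run no experiments on finite pools.

*Table 1. The optimum for $\kappa=2$ and its reduction of the Fisher ratio relative to top-$k$.*

| $z$ | $c$ | $\psi$ | Reduction |
|---|---|---|---|
| 0.50 | 0 | 2.000 | 0% |
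| 0.45 | 0.00058 | 1.850 | 7.5% |
| 0.40 | 0.00277 | 1.707 | 14.7% |
| 0.30 | 0.01497 | 1.458 | 27.1% |
| 0.20 | 0.04485 | 1.263 | 36.8% |
| 0.10 | 0.11424 | 1.114 | 44.3% |

Although the pool must be exponentially large, the exponent can be small. More than half of the largest possible reduction, which is 50%, is available at $c=0.015$.

## 6. Conclusion

We determined the limiting Fisher ratio of the best batch in a uniform spherical pool, and showed that stable rules miss it whenever it differs from the top-$k$ value. The model has no clusters or duplicates, which can make diversity useful in much smaller pools. We have not computed the best value attainable by stable rules, or removed the perturbation used to make the algorithm of Hoi et al. stable.

## Appendix

We use one standard bound repeatedly (Vershynin, 2012, Corollary 5.35). The singular values of an $N\times t$ standard Gaussian matrix with $N\ge t$ lie within $\sqrt t+v$ of $\sqrt N$, except with probability at most $2e^{-v^2/2}$.

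### A. The optimal spectrum

For a probability measure $\mu$ on $[0,\infty)$, let

$$\mathcal E(\mu)=\int(\kappa\lambda-(\kappa-1)\log\lambda)\,d\mu-\iint\log|\lambda-\lambda'|\,d\mu\,d\mu,$$

and let $\mathcal E_0=\min\mathcal E$. For $G\sim\gamma$, the eigenvalues of $W=GG^\top/k$ have density

$$Z_m^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(k-m-1)/2}e^{-k\lambda_i/2}.\tag{3}$$

We cite two results.

- (Hiai & Petz, 2000, Section 5.5.) We have $m^{-2}\log Z_m\to-\mathcal E_0/2$. The spectral distribution of $W$ obeys a large deviation principle in the weak topology, with speed $m^2$ and good rate function $(\mathcal E-\mathcal E_0)/2$.
- (Féral, 2006; $h=0$ is the Marchenko–Pastur case.) For $g>0$ and $h\ge0$, the minimizer of $\mathcal E(\mu)+\int((g-\kappa)\lambda+h/\lambda)\,d\mu$ has density
$$\sigma(\lambda)\Big(\frac g\lambda+\frac{h}{\sqrt{ab}\,\lambda^2}\Big),\qquad \sigma(\lambda)=\frac{\sqrt{(\lambda-a)(b-\lambda)}}{2\pi},$$
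on $[a,b]$. Here $0<a<b$ solve $g\sqrt{ab}-h\frac{a+b}{2ab}=\kappa-1$ and $g\frac{a+b}2-\frac h{\sqrt{ab}}=\kappa+1$.

For $0<z\le1/\kappa$, put $\ell=2/(2-z+\kappa z^2)$ and

$$a=\ell(1-\sqrt z)^2,\quad b=\ell(1+\sqrt z)^2,\quad g=\frac{1+\kappa z}{2z\ell},\quad h=\frac{\ell(1-z)^2(1-\kappa z)}{2z}.$$

Substitution verifies both endpoint equations, and also $g-\kappa=hs$ with $s=s(z)$. Call the resulting law $\mu_z$.

Let $\varphi(\lambda)=1/\lambda$ for $\lambda\ge a$ and $\varphi(\lambda)=2/a-\lambda/a^2$ for $\lambda<a$. This function is positive, convex, decreasing and $a^{-2}$-Lipschitz, and $\varphi(\lambda)\le1/\lambda$ for $\lambda>0$.

**Lemma 2.** *We have $\int\lambda\,d\mu_z=1$, $\int\lambda^{-1}d\mu_z=s(z)$ and $\mathcal E(\mu_z)-\mathcal E_0=2\kappa C(z)$. Moreover, $\mu_z$ minimizes $\mathcal E(\mu)+h\int(s\lambda+\varphi(\lambda))\,d\mu$.*

**Proof.** For $j=0,1,2,3$, the integrals $\int\sigma\lambda^{-j}d\lambda$ equal $\ell^2z$, $\ell z$, $z/(1-z)$ and $z/(\ell(1-z)^3)$. These give the two moments.

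Since all the $\mu_z$ have mean one, minimality gives

$$\mathcal E(\mu_z)+h(z)s(z)\le\mathcal E(\mu_{z'})+h(z)s(z').$$

Exchanging $z$ and $z'$ and letting $z'\to z$ shows that $\frac d{dz}\mathcal E(\mu_z)=-hs'$. Direct differentiation gives

$$s'=\frac{(2-z)(1-\kappa^2z^3)}{2(1-z)^3},\qquad hs'=\frac{(1-\kappa z)(2-z)(1-\kappa^2z^3)}{2z(1-z)(2-z+\kappa z^2)}=-2\kappa C'.$$

At $z=1/\kappa$ we have $h=0$, $g=\kappa$ and $C=0$. This proves the energy formula. The monotonicity and the expansions in Section 4 follow from the same expressions.

For the last claim, let $U(\lambda)$ be the external potential minus $2\int\log|\lambda-\lambda'|\,d\mu_z(\lambda')$. The law $\mu_z$ is the minimizer exactly when $U$ is constant on $[a,b]$ and no smaller elsewhere (Saff & Totik, 1997, Theorems I.1.3 and I.3.3).

Replacing $1/\lambda$ by $\varphi$ changes $U$ only on $(0,a)$. The new $U$ is convex on $(0,a]$. It is continuously differentiable, because $\mu_z$ has a Hölder density, so $U'(a)=0$. Hence $U\ge U(a)$ on $(0,a)$. ∎

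### B. A tail bound with a prescribed prefix

The next lemma shows that fixing a fraction $\varepsilon$ of a batch, however favorably, improves the exponent by only $O(\varepsilon^{3/2})$.

**Lemma 3.** *Fix $0<z<1/\kappa$. There is $K_z=K(\kappa,z)$ for which the following holds. Fix $\zeta\ge0$ and $0\le\varepsilon\le\min(1,\kappa-1)/(2\kappa)$, and let $t=\lfloor\varepsilon k\rfloor$. Let $u_1,\dots,u_t$ be arbitrary unit vectors, let $u_{t+1},\dots,u_k$ be independent and uniform, and put $M=\frac mk\sum u_iu_i^\top$. Then, uniformly in the first $t$ vectors,*

$$\Pr\big[\operatorname{tr}(M+\eta I)^{-1}\le m(s+\zeta)\big]\le\exp\Big(-m^2\big[\kappa C(z)-\tfrac12h\zeta-K_z\varepsilon^{3/2}-o(1)\big]\Big).$$

**Proof.** Let $\Phi(A)=\frac{mh}2\operatorname{tr}(sA+\varphi(A))$. This function is convex, orthogonally invariant and $O(m)$-Lipschitz in nuclear norm. As a functional of the spectral distribution, $\Phi/m^2$ is nonnegative and lower semicontinuous. Varadhan's upper bound (Dembo & Zeitouni, 1998, Lemma 4.3.6) and Lemma 2 give

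$$\mathbb Ee^{-\Phi(W)}\le\exp\big(-m^2[\kappa C(z)+hs-o(1)]\big).\tag{4}$$

Take independent radii $\chi_i$ that make the vectors $\chi_iu_i$, $i>t$, standard Gaussian. Put

$$W'=\frac1k\sum_{i>t}\chi_i^2u_iu_i^\top,\qquad F(B)=\mathbb Ee^{-\Phi(B+W')}.$$

For large $d$ we have $k-t\ge m+1$, so $W'$ has a log-concave density. Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $F$ is log-concave, and it is orthogonally invariant.

Let $B=\frac mk\sum_{i\le t}u_iu_i^\top$, and let $\Pi$ be a rank-$t$ projection whose range contains that of $B$. Cyclically permuting an eigenbasis of this range expresses $B_0=\frac mk\Pi$ as an average of orthogonal conjugates of $B$. Hence $F(B)\le F(B_0)$.

Now let $B'=G_tG_t^\top/k$, where $G_t$ is an $m\times t$ standard Gaussian matrix. With probability at least $1/2$, its $t$ nonzero eigenvalues are $m/k+O(\sqrt\varepsilon)$. It is then within nuclear distance $O(m\varepsilon^{3/2})$ of a conjugate of $B_0$. Since $\mathbb EF(B')=\mathbb Ee^{-\Phi(W)}$, we obtain

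$$F(B)\le F(B_0)\le2e^{K_z\varepsilon^{3/2}m^2}\,\mathbb Ee^{-\Phi(W)}.\tag{5}$$

For $t=0$, (5) is immediate.

The event that $\chi_i^2\in[m,m+\sqrt m]$ for all $i>t$ has probability $e^{-O(k)}$ and is independent of $M$. On it, $B+W'\succeq M$ and $\operatorname{tr}(B+W')\le m+\sqrt m$. If the event in the lemma also holds, then

$$\operatorname{tr}\varphi(B+W')\le\operatorname{tr}\varphi(M)\le m(s+\zeta+\eta/a^2),$$

and so $\Phi(B+W')\le m^2(hs+h\zeta/2+o(1))$. Markov's inequality for $e^{-\Phi(B+W')}$, with (4) and (5), completes the proof. ∎

### C. Proof of Theorem 3

For $T\subseteq[k]$ of size $t$, let $X_T$ denote the corresponding columns. Let $L_t$ be their density under $\nu$ relative to the standard Gaussian measure. By invariance, it depends neither on $T$ nor on the order of the columns. Write $L=L_k$ and $L_0=1$.

By Bayes' rule, $L$ is a conditional probability of $\mathcal A$ divided by $\gamma(\mathcal A)$. Hence $0<L\le e^{k\theta}$.

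*Step 1: the densities are regular.* We have

$$L_t(x)=\rho^{-mt/2}\,\mathbb E_Y\exp\Big(\frac{\|x\|_F^2}2-\frac{\|x-\sqrt{1-\rho}\,Y_T\|_F^2}{2\rho}\Big).$$

Differentiating and using $\|Y_T\|_F\le\beta\sqrt{kt}$ gives

$$\|\nabla\log L_t(x)\|_F\le(\|x\|_F+\beta\sqrt{kt})/\rho.\tag{6}$$

*Step 2: subsets of equal size have nearly equal log-densities.* Except with probability $2e^{-k/2}$, we have $\|G\|\le3\sqrt k$, and hence $\|X\|\le4\beta\sqrt k$. Fix such an $X$, and let $V$ be Haar distributed on $SO(k)$.

All the matrices $(XV)_T$ lie in the Frobenius ball of radius $4\beta\sqrt{kt}$. By (6), the map $V\mapsto\log L_t((XV)_T)$ is Lipschitz in Frobenius norm with constant $\Lambda=20\beta^2k\sqrt t/\rho$. For $t<k$, its mean is the same for every $T$ of size $t$.

A $\Lambda$-Lipschitz function on $SO(k)$ deviates from its mean by $v$ or more with probability at most $2\exp(-(k-2)v^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17). For a suitable $\Delta=O(\beta^2\rho^{-1}\sqrt{k\log k})$, the choice $v=t\Delta$ makes this at most $2k^{-3t}$.

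Take a union bound over $T$, and recall that $XV$ has the same law as $X$. With $\nu$-probability $1-O(1/k)$,

$$|\log L_t(X_T)-\log L_t(X_{T'})|\le2t\Delta\quad\text{whenever }|T|=|T'|=t<k.\tag{7}$$

*Step 3: some subset of each size has small density.* Let $T_1,\dots,T_k$ be the cyclic intervals of length $t$, where $1\le t<k$. Each column lies in exactly $t$ of them. The generalized Hölder inequality of Finner (1992) then gives $\mathbb E_\gamma\prod_jf_j(X_{T_j})^{1/t}\le\prod_j(\mathbb E_\gamma f_j)^{1/t}$ for nonnegative $f_j$. Thus

$$\mathbb E_\nu\Big[L(X)^{-1}\prod_jL_t(X_{T_j})^{1/t}\Big]\le1.$$

By Markov's inequality, except with probability $k^{-2}$,

$$\frac1t\sum_j\log L_t(X_{T_j})\le k\theta+2\log k .$$

Some $j$ then has $\log L_t(X_{T_j})\le t(\theta+1)$. Put $\tau=\theta+1+2\Delta$. Using (7) for $t<k$ and $L\le e^{k\theta}$ for $t=k$, we find that the set

$$\mathcal H=\{X:\ L_{|T|}(X_T)\le e^{\tau|T|}\text{ for all }T\subseteq[k]\}$$

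has $\nu(\mathcal H)\ge1-O(1/k)$.

*Step 4: the second moment.* Form $k$ disjoint groups of $N=\lfloor n/k\rfloor$ pool vectors. If $K$ is large enough, then $N\ge k^2e^\tau$. For $J\in[N]^k$, let $X^J$ take its $i$th column from position $J_i$ of group $i$. Define

$$Q=N^{-k}\sum_JL(X^J)\,\mathbf 1\{X^J\in\mathcal B\cap\mathcal H\}.$$

Then $\mathbb EQ=\nu(\mathcal B\cap\mathcal H)$.

At most a fraction $N^{-|T|}$ of the pairs $(J,J')$ agree exactly on $T$. For such a pair, drop the indicator for $J'$ and integrate out its remaining columns. This replaces $L(X^{J'})$ by $L_{|T|}(X^J_T)$, which is at most $e^{\tau|T|}$ when $X^J\in\mathcal H$. Therefore

$$\mathbb EQ^2\le\sum_T(e^\tau/N)^{|T|}=(1+e^\tau/N)^k\le e^{1/k}.$$

The theorem follows from $\Pr[Q>0]\ge(\mathbb EQ)^2/\mathbb EQ^2$. ∎

### D. Proof of Theorem 1

*The top-$k$ batch.* This batch depends only on the $\xi_i$, so its $u_i$ are independent and uniform. Gaussian radii for them are uniformly $(1+o(1))\sqrt m$ whp. The Marchenko–Pastur law and the singular value bound give $\operatorname{tr}M_{S_{\rm top}}^{-1}/m\to\kappa/(\kappa-1)$, and the limit is unchanged by adding $\eta I$. Now apply Lemma 1 with $n'=k$.

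*The lower bound.* Choose $z$ with $C(z)>c$, and use Lemma 3 with $\varepsilon=\zeta=0$. There are at most $n^k=\exp(m^2(\kappa c+o(1)))$ batches. So whp all of them have $\operatorname{tr}(M_S+\eta I)^{-1}>ms(z)$. Apply (1) and let $C(z)\downarrow c$.

*The upper bound.* For $c=0$, the top-$k$ batch suffices. For $c>0$, choose $z$ with $C(z)<c$ and a small $\varepsilon>0$. Let $\mathcal A$ consist of the $Y$ for which $W=YY^\top/k$ satisfies

$$\operatorname{spec}W\subset[a,b],\qquad\operatorname{tr}W\le m(1+\varepsilon),\qquad\operatorname{tr}W^{-1}\le m(s+\varepsilon).$$

To estimate $\gamma(\mathcal A)$, draw $\lambda_1,\dots,\lambda_m$ independently from $\mu_z$. By the laws of large numbers for means and U-statistics, with probability at least $1/2$ they meet these constraints, and the density (3) at them is at least $\exp(-m^2(\kappa C(z)+o(1)))$. Since $\mu_z$ has a bounded density, the set of such vectors has Lebesgue measure at least $e^{-O(m)}$. Hence $\gamma(\mathcal A)\ge e^{-k\theta}$ with $\theta=m(C(z)+o(1))$.

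Keep the $n'=\lfloor n/d\rfloor$ most uncertain examples, and attach independent radii to their $u_i$ to obtain a Gaussian pool. Since $\log n'=m(c+o(1))$, Theorem 3 applies with $\beta=\sqrt b$ and $\rho=\varepsilon^2$. Under $\nu$, the following two properties hold whp.

- Every column of $X$ has norm at most $(1+O(\varepsilon))\sqrt m$. By invariance, a column of $Y$ is distributed as $Yv$ for an independent uniform unit vector $v$. The norm $\|Yv\|$ is $\sqrt{bk}$-Lipschitz in $v$ and has mean at most $\sqrt{m(1+\varepsilon)}$. Concentration on the sphere bounds all $k$ deviations by $O(\sqrt{\log k})$. The columns of $\sqrt\rho\,G$ have norm at most $2\varepsilon\sqrt m$.
- Every singular value of $X$ is at least $1-O(\varepsilon)$ times the corresponding singular value of $Y$. This follows from Weyl's inequality, since $\|\sqrt\rho\,G\|\le3\varepsilon\sqrt k$ and the singular values of $Y$ are at least $\sqrt{ak}$.

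Let $\mathcal B$ be the set of $X$ that satisfy this column bound and $\operatorname{tr}(XX^\top/k)^{-1}\le m(s+O(\varepsilon))$. Then $\nu(\mathcal B)\to1$, so whp some batch $S$ forms a matrix $X\in\mathcal B$.

Normalizing its columns gives $M_S\succeq(1-O(\varepsilon))XX^\top/k$, and hence $\operatorname{tr}M_S^{-1}\le m(s+O(\varepsilon))$. Apply (2), let $\varepsilon\to0$, and then let $C(z)\uparrow c$. ∎

### E. Proof of Theorem 2

Let $C(z)=c$, so that $s=\psi(\kappa,c)$ and $h>0$. Choose $\varepsilon>0$ within the range of Lemma 3 such that $K_z\varepsilon^{3/2}\le\kappa c\varepsilon/4$. Put $\zeta=\kappa c\varepsilon/(4h)$ and $t=\lfloor\varepsilon k\rfloor$. Call a batch *good* if $\operatorname{tr}(M_S+\eta I)^{-1}\le m(s+2\zeta)$.

Fix a set $J$ of $k-t$ indices. Let $P_J$ be the first $t$ picks of the rule on the pool with $J$ deleted. These picks are independent of the examples in $J$. Conditioning on them and applying Lemma 3 with $2\zeta$ gives

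$$\Pr[P_J\cup J\text{ is good}]\le\exp\big(-m^2[\kappa c(1-\varepsilon/2)-o(1)]\big).$$

There are at most $n^{k-t}=\exp(m^2[\kappa c(1-\varepsilon)+o(1)])$ choices of $J$. So whp no batch $P_J\cup J$ is good.

Let $P$ be the first $t$ picks on the full pool. By stability, whp $P_J=P$ for every $J$ disjoint from $P$. Thus no batch containing $P$ is good, and (1) gives the theorem. ∎
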